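# Few Runs Predict Activation Replacement at Every Set of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Social Circuits traces a message through a receiving agent by restoring the activations of fixed tokens at six regularly spaced layers. A receiver with $L$ layers offers $2^L$ choices of layers, and their effects do not add. We ask how many replacement runs are needed to know all of these effects. For residual receivers with analytic layers and a fixed total size, we show that $\varepsilon^{-1-o(1)}$ runs, chosen in advance, predict the answer score of every layer set within $\varepsilon$. This number does not depend on depth, width, or message length. The same runs identify a nearly best set of $k$ layers for every $k$. We prove that $\Omega(1/\varepsilon)$ runs are necessary for deterministic procedures that observe scores. One ReLU in the readout raises the cost to $2^{\Omega(1/\varepsilon)}$, which is also tight. Restoring layer updates instead of residual activations makes the cost grow with depth.

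## 1 Introduction

A message can correct a language-model agent or reinforce its error. Meng et al. (2026) trace this effect by *activation replacement*. They shuffle or remove the message, select some tokens after it, and restore the activations that these tokens had under the original message. Their main experiments restore six layers together, at 15%, 30%, …, 90% of the depth. They leave open how to identify a smaller set of activations that preserves the measured effect.

Even with the tokens fixed, there are $2^L$ layer sets to compare. A sweep over single layers does not settle the comparison, because a later replacement overwrites an earlier one and the remaining effects interact nonlinearly. The exact expansion into interactions has exponentially many terms (Vaidyanathan et al., 2026). This leads to the following question:

*How many replacement runs determine the message effect recovered by every set of layers?*

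We answer it by describing a layer set through the *segments* between its replaced layers. Replacement removes the drift of the selected activations, so a short segment has little influence. We refine the endpoints of each segment one binary digit at a time and bound the interactions among all refinements. The resulting method, *Segment Interpolation*, measures the few interactions that can be large.

Our contributions are as follows:

- We show that $\varepsilon^{-1-o(1)}$ fixed runs predict all $2^L$ scores within $\varepsilon$. At accuracy $1/L$, this costs $L^{1+o(1)}$ runs, nearly the same order as a single-layer sweep.
- We use these predictions to select a nearly best layer set of each size, with a condition that guarantees the receiver's answer is preserved.
- We prove that the exponent of $1/\varepsilon$ is optimal. The doubly exponential dependence of our bound on the receiver's size is also unavoidable.
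- We show that the guarantee needs both smoothness and replacement of the residual activation itself.

## 2 Related Work

**Activation replacement.** The intervention comes from causal mediation analysis and causal tracing (Vig et al., 2020; Meng et al., 2022). Vaidyanathan et al. (2026) decompose joint replacements exactly into interactions and bound a single interaction by curvature. Kadu et al. (2026) study what single-site measurements cannot establish about joint ones. Our decomposition uses different variables and has a truncation that is accurate for all layer sets at once.

**Reducing the number of runs.** Attribution patching estimates individual effects from gradients (Kramár et al., 2024), and a few exact measurements can correct these estimates (Zhang et al., 2026). Yan et al. (2026) study empirically how compressible the interactions among residual branches are. Adolfi et al. (2025) prove that many circuit-discovery problems are intractable for general networks. We know of no earlier guarantee that covers every layer set with a number of runs independent of depth.

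**High-dimensional approximation.** We borrow truncated sums of mixed differences from sparse grids (Smolyak, 1963) and anchored decompositions (Kuo et al., 2010). Bounding their terms by Cauchy's estimate is standard for parametric equations (Cohen et al., 2011; Chkifa et al., 2014). Those results use variables of decaying importance, whereas our $L$ layers may all be equally important. The new steps are the encoding by segments and its interaction bound. Our deterministic lower bounds use the classical null-space adversary (Traub et al., 1988).

## 3 Layer Sets for Activation Replacement

In this section, we define the receiver and its replacement runs. We then give two observations about how replaced layers interact.

### 3.1 Receivers and Scores

Let $h\in\mathbb R^d$ stack the residual activations of all tokens. On the reference input, the receiver starts from $h_0$ and computes
$$h_\ell=h_{\ell-1}+f_\ell(h_{\ell-1}),\qquad \ell=1,\dots,L.$$
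Its answer score is $\varphi(h_L)$. Let $P$ project onto the selected tokens, and let $Q$ be the complementary projection. The original-message run has score $F^{\rm msg}$ and records the selected activations $c_\ell$ after layer $\ell$. The selected tokens have the same text in both runs, so $c_0=Ph_0$.

For a *layer set* $T\subseteq\{1,\dots,L\}$, the replacement run applies $h\mapsto Qh+c_\ell$ after each layer $\ell\in T$. We denote its score by $F_T$. Thus $F_\varnothing$ is the reference score, and $F_T-F_\varnothing$ is the recovered effect.

**Receiver size.** Fix a norm on $\mathbb C^d$ with $\|P\|,\|Q\|\le1$, and positive *layer weights* with $\sum_\ell\lambda_\ell\le\Lambda$. We consider the conditions
$$f_\ell\text{ is }\lambda_\ell\text{-Lipschitz},\quad \|Pf_\ell\|\le\lambda_\ell,\quad \|c_\ell-c_{\ell-1}\|\le\lambda_\ell,\quad \varphi\text{ is }1\text{-Lipschitz}.\tag{1}$$
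A *Lipschitz receiver of size $\Lambda$* satisfies (1) on $\mathbb R^d$. Write $\Omega_\rho=\{h\in\mathbb C^d:\operatorname{dist}(h,\mathbb R^d)<\rho\}$. The receiver is *analytic* if the $f_\ell$ and $\varphi$ extend holomorphically to $\Omega_1$ and satisfy (1) there.

A pre-normalized transformer with softmax attention, GELU or SiLU gates, and a positive normalization constant is analytic for some norm and weights. Indeed, normalization maps a thin complex strip into a small neighborhood of a bounded real set, where the other operations are holomorphic. The size stays bounded as depth grows when uniformly bounded blocks are scaled by $1/L$, the depth scaling of Dey et al. (2025).

**Segments.** We treat the readout as a layer $L+1$ that writes $\varphi(h)$ into a new coordinate. This coordinate starts at zero and is never replaced. We extend the norm by a maximum and set $\lambda_{L+1}=1$ and $c_{L+1}=c_L$.

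Write $(s,t]$ for the layers $s+1,\dots,t$ and $\lambda(I)$ for the total weight of an interval $I$. Let $W=\lambda((0,L+1])\le1+\Lambda$. The *segments* of $T$ are the intervals $(s,t]$ between consecutive elements of $T\cup\{0,L+1\}$.

For disjoint, possibly empty intervals $I_1,\dots,I_r$, let $F[I_1,\dots,I_r]$ be the score when we replace after every layer $\ell\le L$ unless $\ell$ and $\ell+1$ lie in the same $I_i$. If the $I_i$ are the segments of $T$, this score is $F_T$.

### 3.2 Key Observations

**On the final tokens, only the deepest layer matters.**

**Proposition 1 (Final tokens).** *Suppose the receiver is causal and the selected tokens are the last tokens it processes to compute the score. Then $F_T=F_{\{\max T\}}$ for every nonempty $T$.*

The 2Wiki experiment of Meng et al. (2026) replaces the last token of the answer prefix. When scores come from that token's next-token distribution, this elementary fact shows that one of their six layers gives exactly the same result. Their joint replacement excludes the answer prefix. Later tokens can then read the selected tokens at every layer, so the whole layer set matters.

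**Short segments have quadratically small influence.** Within a segment of weight $\mu$, the selected activations drift by at most $2\mu$ from the recorded ones. Other tokens read this drift through layers of total weight $\mu$. Hence the segment changes the score by $O(\mu^2)$.

**Remark.** Rounding all segment endpoints to a grid of spacing proportional to $\varepsilon$ therefore changes the score by at most $\varepsilon$. This gives a bound independent of depth, but it still needs $2^{O(1/\varepsilon)}$ runs. The next section removes the exponential.

## 4 Segment Interpolation

We first construct the predictor, then use it to select layers, and finally state its guarantees.

### 4.1 Prediction Function

Let $\tau_\ell=\lambda((0,\ell])/W$, so that layer $\ell$ occupies the open interval $(\tau_{\ell-1},\tau_\ell)\subseteq[0,1]$. Consider a segment $J=(s,t]$ with endpoints $u=\tau_s$ and $v=\tau_t$. Let $j\ge0$ be the least integer such that $[u,v]$ contains a dyadic interval of length $g=2^{-j}$. Then
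$$g\le v-u<4g.\tag{2}$$

For integers $a,b\ge0$, we round the endpoints inward:
$$u_a=2^{-j-a}\lceil 2^{j+a}u\rceil,\qquad v_b=2^{-j-b}\lfloor 2^{j+b}v\rfloor.$$
Let $I_{a,b}$ be the set of layers whose intervals meet $(u_a,v_b)$. It is a nonempty subinterval of $J$, and it equals $J$ for large $a$ and $b$. We set $I_{-1,b}=I_{a,-1}=\varnothing$.

We call the tuple $(j,a,b,u_a,v_b)$ a *piece* of $J$, with *level* $n=j+a+b$. The tuple determines all coarser endpoints by further rounding. It therefore determines the four intervals
$$I^{\alpha\beta}=I_{a-1+\alpha,\;b-1+\beta},\qquad \alpha,\beta\in\{0,1\},$$
without knowledge of $J$.

A *family* $\mathcal P$ is a set of $r\ge0$ pieces whose largest intervals $I_i^{11}$ are disjoint. Its *interaction* is
$$\Delta(\mathcal P)=\sum_{\alpha,\beta\in\{0,1\}^r}(-1)^{\sum_i(\alpha_i+\beta_i)}\,F\big[I_1^{\alpha_1\beta_1},\dots,I_r^{\alpha_r\beta_r}\big].\tag{3}$$
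Measuring it takes at most $4^r$ runs. The empty family gives the score with every layer replaced.

We *retain* a family if $\sum_i n_i\le N+qr$, where $N$ and $q$ are set in (10). A family *belongs to* $T$ if its pieces come from distinct segments of $T$. Our prediction is
$$\widehat F_T=\sum_{\mathcal P\text{ retained and belonging to }T}\Delta(\mathcal P).\tag{4}$$

### 4.2 Layer Selection

For a finite answer set, the recovery error of Meng et al. (2026) is
$$\mathrm{err}(T)=\max_{o_1\ne o_2}\big|[F^{\rm msg}(o_1)-F^{\rm msg}(o_2)]-[F_T(o_1)-F_T(o_2)]\big|.$$
Let $\mathrm{gap}$ be the difference between the two highest scores in the original-message run. Their Theorem 1 states that replacement preserves the selected answer if $\mathrm{err}(T)<\mathrm{gap}$.

We estimate the error by substituting $\widehat F_T$ for $F_T$. For each budget $k$, let $\widehat T_k$ minimize this estimate over $|T|\le k$. This step uses no further receiver runs.

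### 4.3 Prediction Guarantees

**Theorem 1 (Predicting every layer set).** *There is an absolute constant $\kappa$ with the following property. For all layer weights of total at most $\Lambda$, all $\varepsilon\in(0,1)$, and all $\delta\in(0,1]$, Segment Interpolation uses at most*
$$\varepsilon^{-1-\delta}\exp\!\big(e^{\kappa(1+\Lambda)}\delta^{-5}\big)$$
*replacement runs. These runs depend only on the weights, $\varepsilon$, and $\delta$. For every analytic receiver with these weights,*
$$\max_{T\subseteq\{1,\dots,L\}}|\widehat F_T-F_T|\le\varepsilon.$$

Appendix A.2 gives the proof. With $\delta=(\log(e/\varepsilon))^{-1/6}$, the number of runs is
$$\varepsilon^{-1}\exp\!\big(O_\Lambda(\log^{5/6}(e/\varepsilon))\big)=\varepsilon^{-1-o(1)}.$$
The message effect need not be small, and the proof assumes neither sparse nor low-order interactions. One list of layer sets serves all tasks, messages, and answers that satisfy (1) with the same weights.

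**Corollary 1 (Smaller layer sets).** *If every answer score satisfies the assumptions of Theorem 1, then for all $k$,*
$$\mathrm{err}(\widehat T_k)\le\min_{|T|\le k}\mathrm{err}(T)+4\varepsilon.$$
*In particular, if some set of at most $k$ layers has error below $\mathrm{gap}-4\varepsilon$, then $\widehat T_k$ preserves the receiver's answer.*

The first inequality also holds when errors are averaged over tasks before selection.

## 5 Lower Bounds

We now allow a procedure to choose its layer sets adaptively. It observes their scores, $F^{\rm msg}$, and the recorded vectors $c_\ell$. It does not observe the model parameters or other activations. We use two answers with scores $\varphi$ and $0$, so $\mathrm{err}(T)=|F^{\rm msg}-F_T|$. Appendix A.3 proves the results of this section.

**Theorem 2 (Optimality for analytic receivers).**

*(a) Let $\varepsilon\in(0,1)$, $L\ge1/\varepsilon$, and $k\ge1$. Suppose a deterministic procedure finds a set of at most $k$ layers whose error is within $\varepsilon$ of the best such set, for every analytic receiver with weights $3/L$. Then it needs at least $1/(12\varepsilon)-3$ runs in the worst case.*

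*(b) For each $m\ge2$, there is a class of analytic receivers of depth $2m+O(\log m)$ and size $O(\log m)$ on which deterministic prediction of all scores with error below $1/4$ needs at least $2^m-1$ runs.*

Part (a) matches the exponent of $1/\varepsilon$ in Theorem 1, even when only one layer is sought. Part (b) matches its form of dependence on size: at a fixed accuracy below $1/4$, the worst-case cost is $\exp(e^{\Theta(\Lambda)})$.

**Theorem 3 (Lipschitz receivers).** *For Lipschitz receivers of fixed size, $2^{O(1/\varepsilon)}$ fixed runs predict all scores within $\varepsilon$. Conversely, for size $5$, small $\varepsilon$, and $L\ge1/\varepsilon$, finding a layer set within $\varepsilon$ of the best with probability $1/2$ needs $2^{\Omega(1/\varepsilon)}$ runs. This holds for randomized procedures, even if all layers are analytic and the readout contains just one ReLU.*

**Proposition 2 (Restoring updates).** *Suppose we restore the update $Pf_\ell$ at each $\ell\in T$, instead of the residual activation. For analytic receivers of size $2$, deterministic prediction of all scores with error below $1/4$ then needs more than $L/2-1$ runs.*

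Thus, analyticity accounts for the nearly linear cost, while the removal of drift accounts for independence from depth.

## 6 Conclusion

The $2^L$ ways of replacing a fixed group of activations are determined to accuracy $\varepsilon$ by $\varepsilon^{-1-o(1)}$ runs when the receiver is analytic and has fixed size. These runs also identify nearly best layer sets of every size. The exponent is optimal for deterministic procedures based on scores.

## A Proofs

We first bound the effect of moving the endpoints of one segment. We then bound interactions among segments and prove Theorem 1. The lower bounds follow.

### A.1 Proofs for Layer Sets

**Proof of Proposition 1.** Let $s=\max T$. The unselected tokens precede the selected ones, so replacement never changes their activations. After the replacement at $s$, the state consists of their reference activations and $c_s$. Neither depends on the other elements of $T$. ∎

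Let $E=e^W$. For $I=(s,t]$, let $\Phi_I$ apply the layers of $I$ without replacement. For $z$ in the range of $Q$, define
$$G_I(z)=Q\Phi_I(z+c_s),\qquad A_I=G_{\{t\}}\circ\dots\circ G_{\{s+1\}}.$$
Thus $G_I$ runs $I$ as one segment, while $A_I$ replaces before every layer of $I$. The score $F_T$ is the readout coordinate of the composition of the maps $G_J$ over the segments of $T$, applied to $Qh_0$.

Each layer preserves real points and is $(1+\lambda_\ell)$-Lipschitz on $\Omega_1$. Applying $Q$ or adding $c_\ell$ does not increase the distance to the real subspace. Hence a run started in $\Omega_{1/E}$ stays in $\Omega_1$, and its part on $I$ is $e^{\lambda(I)}$-Lipschitz. The estimates below apply along such runs. For Lipschitz receivers, they apply along real runs.

Write $\mu=\lambda(I)$. We have
$$\|\Phi_I(h)-\Phi_I(h')-(h-h')\|\le E\mu\|h-h'\|,\tag{5}$$
$$\|P\Phi_I(z+c_s)-c_t\|\le2\mu,\tag{6}$$
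$$\|G_I(z)-A_I(z)\|\le2E\mu^2.\tag{7}$$

For (5), layer $\ell$ changes the difference between the two states by at most $\lambda_\ell E\|h-h'\|$. The same argument gives (5) for $A_I$. For (6), we sum the bounds on $Pf_\ell$ and $c_\ell-c_{\ell-1}$. For (7), let $e_\ell$ be the distance between the unselected parts of the two runs. By (6), $e_\ell\le(1+\lambda_\ell)e_{\ell-1}+2\mu\lambda_\ell$. Iterating from $e_s=0$ gives (7).

For a subinterval $J\subseteq I$, let $H[J]$ be the map over $I$ that uses $G_J$ on $J$ and the maps $A$ before and after it. Let $H[\varnothing]=A_I$.

**Lemma 1 (Moving endpoints).** *Let $s'\le s<t\le t'$ and $I=(s',t']$. Let $\mu$, $\mu_-$, and $\mu_+$ be the weights of $I$, $(s',s]$, and $(t,t']$. With $C=8E^4$, the following bounds hold on $\Omega_{1/E}$:*

1. $\|H[J]-H[\varnothing]\|\le C\mu^2$ *for every subinterval $J\subseteq I$.*
2. $\|H[(s',t]]-H[(s,t]]\|\le C\mu\mu_-$.
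3. $\|H[(s,t']]-H[(s,t]]\|\le C\mu\mu_+$.
4. $\|H[(s',t']]-H[(s',t]]-H[(s,t']]+H[(s,t]]\|\le C\mu_-\mu_+$.

**Proof.** Part 1 follows from (7), since the later layers are $E$-Lipschitz.

Fix a starting point $z$. The states after layer $s$, without and with the intervening replacements, are
$$h^1=\Phi_{(s',s]}(z+c_{s'}),\qquad h^0=A_{(s',s]}(z)+c_s.$$
By (6), (7), and $\mu_-\le E$,
$$\|Q(h^1-h^0)\|\le2E\mu_-^2,\qquad \|h^1-h^0\|\le2\mu_-+2E\mu_-^2\le4E^2\mu_-.$$
Set $\bar h^i=\Phi_{(s,t]}(h^i)$. By (5),
$$\|Q(\bar h^1-\bar h^0)\|\le2E\mu_-^2+4E^3\mu\mu_-\le6E^3\mu\mu_-.$$
Applying $A_{(t,t']}$ proves part 2.

Next, define $K(h)=Q\Phi_{(t,t']}(h)-A_{(t,t']}(Qh)$. By (5) for both maps, $K$ is $2E\mu_+$-Lipschitz. The difference in part 3 equals $K(\bar h^0)$. By (7) and (6),
$$\|K(\bar h^0)\|\le\|K(Q\bar h^0+c_t)\|+2E\mu_+\|P\bar h^0-c_t\|\le2E\mu_+^2+4E\mu\mu_+.$$
This proves part 3. The difference in part 4 equals $K(\bar h^1)-K(\bar h^0)$, whose norm is at most $2E\mu_+\cdot E\cdot4E^2\mu_-$. ∎

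### A.2 Proofs for Segment Interpolation

**Lemma 2 (Interaction bound).** *Let $B=16W^2C$ and $B'=100B^2E^4$. For an analytic receiver, a family of $r\ge1$ pieces that belongs to some layer set satisfies*
$$|\Delta(\mathcal P)|\le(B'r)^r\prod_{i=1}^r g_i2^{-n_i}.$$

**Proof.** For one piece, let $H_{\alpha\beta}=H[I^{\alpha\beta}]$, viewed as maps over $I^{11}$. Define
$$D_1=H_{10}-H_{00},\quad D_2=H_{01}-H_{00},\quad D_{12}=H_{11}-H_{10}-H_{01}+H_{00}.$$
We claim that, on $\Omega_{1/E}$,
$$\|D_1\|\le Bg^22^{-a},\qquad\|D_2\|\le Bg^22^{-b},\qquad\|D_{12}\|\le Bg^22^{-a-b}.\tag{8}$$

By (2), $\lambda(I^{11})\le4Wg$. If $a\ge1$, the layers added by refining the left endpoint lie within $[u,u_{a-1}]$. Their weight is at most $2Wg2^{-a}$. Similarly, refining the right endpoint adds weight at most $2Wg2^{-b}$. We apply Lemma 1 in four cases.

- If $a,b\ge1$, parts 2, 3, and 4 give (8).
- If $a\ge1$ and $b=0$, then $D_1=0$. Part 1 bounds $D_2$, and part 2 bounds $D_{12}$.
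- If $a=0$ and $b\ge1$, then $D_2=0$. Part 1 bounds $D_1$, and part 3 bounds $D_{12}$.
- If $a=b=0$, then $D_1=D_2=0$, and part 1 bounds $D_{12}$.

We now interpolate the four maps of each piece by
$$H(\alpha,\beta)=H_{00}+\alpha D_1+\beta D_2+\alpha\beta D_{12}.$$
Compose these maps in layer order, using the maps $A$ on all remaining layers. Let $R(\alpha_1,\beta_1,\dots,\alpha_r,\beta_r)$ be the resulting score. At binary arguments, $R$ gives the scores in (3). Therefore
$$\Delta(\mathcal P)=\int_{[0,1]^{2r}}\partial_{\alpha_1}\partial_{\beta_1}\cdots\partial_{\alpha_r}\partial_{\beta_r}R.\tag{9}$$

Fix a point of $[0,1]^{2r}$. At this point, each interpolated map is a convex combination of its four maps. It preserves real points and is $e^{\lambda(I_i^{11})}$-Lipschitz on $\Omega_{1/E}$.

Set $\theta=1/(10BE^2\sqrt r)$. Perturb $\alpha_i$ and $\beta_i$ by complex numbers of modulus at most $\theta2^{a_i}/g_i$ and $\theta2^{b_i}/g_i$, respectively. By (8), map $i$ changes by at most $B(4\theta g_i+\theta^2)$. The pieces come from disjoint segments, so $\sum_ig_i\le1$. The changes therefore sum to at most
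$$B(4\theta+r\theta^2)\le\frac1{2E^2}.$$

Each change is amplified by at most $E$. By induction over the maps, the perturbed state stays within $1/(2E)$ of the real state. In particular, it stays in $\Omega_{1/E}$, which justifies each use of (8).

Hence $R$ is holomorphic near this closed polydisc and differs from its central value by at most $1$. Cauchy's estimate bounds the derivative in (9) by
$$\prod_i\frac{g_i^22^{-a_i-b_i}}{\theta^2}=(B'r)^r\prod_ig_i2^{-n_i}.\qquad∎$$

**Proof of Theorem 1.** Set $\gamma=\delta/4$, and define $N$ and $q$ by
$$2^{(1-\gamma)N}=\frac1\varepsilon,\qquad 2^{(1-\gamma)q}=\frac{8eB'}{\gamma^2}.\tag{10}$$
We will use $\sum_{a\ge0}2^{-\gamma a}\le2/\gamma$.

*Exact expansion.* For each segment $J$, telescoping gives the formal identity
$$[J]=[\varnothing]+\sum_{a,b\ge0}\big([I_{a,b}]-[I_{a-1,b}]-[I_{a,b-1}]+[I_{a-1,b-1}]\big).$$
Only finitely many terms are nonzero. Applying it to each argument of $F[J_1,\dots,J_k]=F_T$, we obtain
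$$F_T=\sum_{\mathcal P\text{ belonging to }T}\Delta(\mathcal P).$$

*Prediction error.* The empty family is retained. An omitted family of $r$ pieces satisfies
$$1\le2^{(1-\gamma)(\sum_in_i-N-qr)}.$$
We multiply the bound of Lemma 2 by this factor and sum over all families that belong to $T$. Each segment has one value of $j$, and $\sum_{a,b}2^{-\gamma(j+a+b)}\le4/\gamma^2$. The sum of $\prod_ig_i$ over sets of $r$ segments is at most $1/r!$. Thus
$$|\widehat F_T-F_T|\le2^{-(1-\gamma)N}\sum_{r\ge1}\frac{r^r}{r!}\left(\frac{4B'}{\gamma^2}\,2^{-(1-\gamma)q}\right)^{r}\le\varepsilon\sum_{r\ge1}2^{-r}=\varepsilon,$$
where we used $r^r/r!\le e^r$ and (10).

*Number of runs.* Fix $(j,a,b)$. There are at most $2^j$ choices of $u_0$ and, by (2), at most three choices of $v_0-u_0$. Given these, there are at most $2^a$ choices of $u_a$ and $2^b$ choices of $v_b$. So at most $3\cdot2^{j+a+b}$ pieces have these indices, and
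$$\sum_{\text{pieces}}2^{-(1+\gamma)n}\le\frac{24}{\gamma^3}.$$

A retained family satisfies $1\le2^{(1+\gamma)(N+qr-\sum_in_i)}$ and needs at most $4^r$ runs. Summing over all sets of $r$ pieces, the total number of runs is at most
$$2^{(1+\gamma)N}\sum_{r\ge0}\frac1{r!}\left(\frac{96\cdot2^{(1+\gamma)q}}{\gamma^3}\right)^r=\varepsilon^{-p}\exp\!\big(96(8eB')^p\gamma^{-3-2p}\big),$$
where $p=(1+\gamma)/(1-\gamma)\le1+4\gamma=1+\delta\le2$. Moreover,
$$\gamma^{-3-2p}\le\gamma^{-5}\gamma^{-8\gamma}\le e^{8/e}\gamma^{-5}.$$
Since $B'=e^{O(W)}$ and $1\le W\le1+\Lambda$, the stated bound follows. ∎

**Proof of Corollary 1.** Each predicted score difference has error at most $2\varepsilon$. So the estimate of $\mathrm{err}(T)$ has error at most $2\varepsilon$ for every $T$. Comparing $\widehat T_k$ with an optimal set loses this amount twice. The last claim follows from the theorem of Meng et al. quoted in Section 4.2. ∎

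### A.3 Proofs for the Lower Bounds

In each construction, a message coordinate $x$ equals $\pi/2$ in the original run and $0$ in the reference run. The selected coordinates are $y$. All coordinates other than $x$ start at zero. We use $|\sin x|,|\cos x|<2$ for $|\operatorname{Im}x|<1$. The recorded vectors never depend on the unknown parameters.

**Proof of Theorem 2(a).** Use three scalar tokens $(x,y,z)$, the maximum norm, $\varphi=z$, and
$$f_\ell(x,y,z)=\tfrac1L(0,\ \sin x,\ \sin x+\theta_\ell y),\qquad|\theta_\ell|\le1.$$
This receiver is analytic with weights $3/L$, and it records $y=\ell/L$ after layer $\ell$. Every $F_T$ is linear in $\theta$, as is $F^{\rm msg}-1$. For one replaced layer,
$$F_{\{s\}}=\frac{s}{L^2}\sum_{\ell>s}\theta_\ell.$$

Let $M=\lfloor2\varepsilon L\rfloor+1\le3\varepsilon L$ and $m=\lfloor L/(4M)\rfloor\ge1/(12\varepsilon)-1$. Divide the last $2Mm$ layers into $m$ windows of length $2M$. Set $\theta_\ell=-\vartheta_i$ on the first half of window $i$ and $\theta_\ell=\vartheta_i$ on its second half. Set $\theta_\ell=0$ elsewhere. The midpoint $s_i\ge L/2$ of window $i$ satisfies $F_{\{s_i\}}=s_iM\vartheta_i/L^2$.

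Run the procedure on $\vartheta=0$. Suppose it uses $n<1/(12\varepsilon)-3$ runs and returns $\widehat T$. Require that its $n$ observed scores, $F_{\widehat T}$, and $F^{\rm msg}-1$ all vanish. These are $n+2<m$ homogeneous linear conditions on $\vartheta$. They have a solution with $\|\vartheta\|_\infty=1$ and $\vartheta_i=1$ for some $i$.

On this receiver, the procedure sees the same observations and returns $\widehat T$, whose error is $1$. However, $\varepsilon<M/(2L)\le F_{\{s_i\}}\le1$, so $\{s_i\}$ has error below $1-\varepsilon$. ∎

**A receiver that stores the layer set.** The next two proofs use $y,z\in\mathbb R^m$ and the norm $\max(|x|,\|y\|_\infty,\|z\|_1)$. Layer $2i-1$ adds $\sin(x)/m$ to $y_i$, and layer $2i$ adds $y_i/m$ to $z_i$. These $2m$ layers are analytic with weights $2/m$.

In a replacement run, layer $2i$ reads $y_i=1/m$ if $2i-1\in T$, and it reads zero otherwise. Hence these layers produce
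$$z=b/m^2,\qquad b_i=\mathbf 1\{2i-1\in T\}.\tag{11}$$
The original-message run produces $b=(1,\dots,1)$.

**Proof of Theorem 2(b).** After these layers, we append layers of weight $1$ that double $z$. With $O(\log m)$ of them, we obtain $z=\Gamma b$ for some $\Gamma\ge2\log(4m)$. Let $\operatorname{sig}$ be the logistic function. For $\beta\in\{0,1\}^m$ and $\|\vartheta\|_\infty\le1$, define
$$\pi_\beta(z)=\prod_i\operatorname{sig}\big((2\beta_i-1)(z_i-\Gamma/2)\big),\qquad\varphi=\tfrac12\sum_\beta\vartheta_\beta\pi_\beta.$$

We check (1) for $\varphi$. For $|\operatorname{Im}\zeta|<\pi$, we have $|1+e^\zeta|\ge(1+|e^\zeta|)\cos(\operatorname{Im}\zeta/2)$. Therefore, when $\|\operatorname{Im}z\|_1<2$,
$$\sum_\beta|\pi_\beta(z)|\le\prod_i\frac1{\cos(\operatorname{Im}z_i/2)}\le\frac1{\cos1}<2.$$
Thus $|\varphi|\le1$ on $\Omega_2$. By Cauchy's estimate, $\varphi$ is $1$-Lipschitz on the convex set $\Omega_1$.

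At real points, the $\pi_\beta$ are nonnegative and sum to one. Also $\pi_b(\Gamma b)\ge1-me^{-\Gamma/2}\ge3/4$.

Suppose the procedure uses fewer than $2^m-1$ runs on $\vartheta=0$. Its observed scores, including $F^{\rm msg}$, impose fewer than $2^m$ linear conditions. They all vanish for some $\vartheta$ with $\|\vartheta\|_\infty=1$. At a point $b$ with $|\vartheta_b|=1$, we have
$$|\varphi(\Gamma b)|\ge\tfrac12\big(\tfrac34-\tfrac14\big)=\tfrac14.$$
The procedure makes the same prediction for $\vartheta$ and $-\vartheta$, so it errs by at least $1/4$ on one of them. ∎

**Proof of Theorem 3.** For the upper bound, round each segment's endpoints inward to a grid of spacing $\eta$, where $1/\eta$ is an integer. Let $J^\circ$ consist of the layers that meet the rounded open interval, which may be empty.

If it is empty, then $\lambda(J)\le2W\eta$, and we use part 1 of Lemma 1. Otherwise, rounding removes weight at most $W\eta$ on each side, and we add parts 2, 3, and 4. In both cases,
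$$\|H[J]-H[J^\circ]\|\le3CW\eta\,\lambda(J).$$
Summing over segments, the score changes by at most $3CEW^2\eta$. The rounded intervals are determined by their sets of left and right endpoints, so there are at most $4^{1+1/\eta}$ possibilities. We run them all with $1/\eta=\lceil3CEW^2/\varepsilon\rceil$.

For the lower bound, use (11) with $m=\lfloor1/(32\varepsilon)\rfloor$. Append identity layers of total weight $1$ to reach depth $L$. For uniformly random signs $\sigma\in\{-1,1\}^m$, let
$$\varphi=\tfrac12\Big(x+\operatorname{ReLU}\big(\langle\sigma,z\rangle-\tfrac1{8m}\big)\Big).$$
This readout is $1$-Lipschitz. Every $F_T\le1/2<\pi/4\le F^{\rm msg}$, so minimizing the error means maximizing $F_T$.

By Hoeffding's inequality, the ReLU is positive at a fixed $b$ with probability at most $e^{-m/128}$. With probability at least $1-e^{-m/8}$, at least $m/4$ signs are positive. Selecting exactly these coordinates then gives $F_T\ge1/(16m)>\varepsilon$.

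Fix the randomness of a procedure that uses at most $n$ runs, and simulate it with the ReLU set to zero. This fixes its queries and its output. Except with probability $(n+2)e^{-m/128}$, the true ReLU vanishes on these sets and on the original-message run. The procedure then returns a set with score zero. Its success probability is therefore at most
$$(n+2)e^{-m/128}+e^{-m/8}.$$
Success with probability $1/2$ requires $n=2^{\Omega(1/\varepsilon)}$. ∎

**Proof of Proposition 2.** Take $y\in\mathbb R^L$ and the norm $\max(|x|,\|y\|_1)$. Layer $\ell$ adds $\sin(x)/L$ to $y_\ell$, and $\varphi=\langle\theta,y\rangle$ with $\theta\in[-1,1]^L$. Restoring updates gives $F_T=L^{-1}\sum_{\ell\in T}\theta_\ell$.

Suppose the procedure uses at most $L/2-1$ runs on $\theta=0$. Together with $F^{\rm msg}$, they impose at most $L/2$ homogeneous linear conditions. The intersection of their solution space with $[-1,1]^L$ has a vertex with at least $L/2$ coordinates equal to $\pm1$. At least $L/4$ of these share a sign, so $|F_T|\ge1/4$ for some $T$. The procedure cannot distinguish this vertex from its negative. ∎

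## B Discussions

Our results are mathematical, and we report no experiments. The constants in Theorem 1 are large, so it does not yet give a practical run budget for the models studied by Meng et al. (2026). Theorem 2(b) shows that such a budget needs more structure than analyticity and a size bound.

We count receiver runs. Selecting $\widehat T_k$ from the predictions may still require an exponential search. Our lower bounds do not cover procedures that inspect gradients or all activations.

Finally, we choose layers for a fixed group of tokens. This addresses the layer part of the open problem of Meng et al. (2026). Choosing a different layer set for each token remains open.
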